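\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PX}{\mathbb{P}^X}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}_+}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\EstPCR}{\hat f_d^{PCR}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\begin{document}
\title{Sharp lower bounds for empirical covariance operators of arbitrary designs, with an application to principal component regression}
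\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk bounds for principal component regression (PCR) rest on a change of norm, that is, on a lower bound for the empirical covariance operator. We prove such bounds with sharp constants for arbitrary designs. For every square-integrable design in $\R^p$, the Bai--Yin bound $(1-\sqrt{p/n})^2$ holds once the number $\sqrt{p/n}$ is replaced by a random function of asymptotically the same $L^2$ norm. A second assumption-free inequality is dimension-free. If the marginals have bounded kurtosis, then its random weights can be replaced by deterministic ones. This leads to a variational formula for the smallest empirical eigenvalue that needs neither independent coordinates nor concentration of quadratic forms. As an application, we extend the Gaussian optimistic rate, with constant one, to dependent and heavy-tailed designs whose tail norm concentrates, and deduce benign overfitting of PCR from the eigenvalue upward bias alone.
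\end{abstract}

\section{Introduction}

Consider a random element $X$ of a separable Hilbert space $(\HH,\langle\cdot,\cdot\rangle)$ with $\E\|X\|^2<\infty$, together with a response
\begin{equation}\label{EqModel}
Y=\langle f,X\rangle+\epsilon ,
\end{equation}
where $f\in\HH$ is unknown, $\E(\epsilon X)=0$ and $\E\epsilon^2=\sigma^2$. Given an i.i.d.\ sample $(Y_i,X_i)_{i\le n}$, put $\Sigma=\E (X\otimes X)$ and $\hat\Sigma=n^{-1}\sum_{i\le n}X_i\otimes X_i$. An estimator of $f$ is fitted in the norm given by $\|h\|_n^2=\langle h,\hat\Sigma h\rangle$, but it is judged in the norm given by $\|h\|_{L^2}^2=\langle h,\Sigma h\rangle$. To pass from the first to the second, one has to bound $\hat\Sigma$ from below.

Hucker and Wahl \cite{HW} build their analysis of principal component regression (PCR) on such a change of norm. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Sigma$ and let $\mu_k=n^{-1}\sum_{j>k}\lambda_j$. For sub-Gaussian $X$ and $k\le cn$, they use that $\|h\|_{L^2}^2\le 2\|h\|_n^2+C\mu_k\|h\|^2$ for all $h$, with high probability. They also trace benign overfitting back to an upward bias, which lifts the small empirical eigenvalues $\hat\lambda_j$ to the order $\mu_k$. This part of their work assumes independent Karhunen--Lo\`eve coefficients. For Gaussian $X$, with $k=o(n)$ and $\lambda_{k+1}=o(n\mu_k)$, Gordon's theorem \cite{Gordon} gives the more precise inequality
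\begin{equation}\label{EqGordon}
\forall h\in\HH,\qquad (1-o(1))\|h\|_{L^2}\le \|h\|_n+\sqrt{\mu_k}\,\|h\|,
\end{equation}
known as an optimistic rate \cite{KZSS,ZKSS}. Its constants matter. It bounds the risk of the minimum-norm interpolator by essentially $\sigma^2\mu_k/\hat\lambda_n$, so the upward bias by itself implies consistency. With a larger constant in front of $\sqrt{\mu_k}$, this conclusion is lost.

The aim of this paper is to find the sharp change of norm for a general design. We first show that every distribution on $\R^p$ satisfies the lower Bai--Yin bound in the form
\[
\hat\Sigma\succeq\int(1-\omega(x))^2\,x\otimes x\,\PX(dx),\qquad \|\omega\|_{L^2}\le(1+o(1))\sqrt{p/n},
\]
with a function $\omega$ that depends on the sample (Theorem \ref{ThmClassical}). In high or infinite dimensions, the answer is the family of inequalities
\begin{equation}\label{EqMaster}
\hat\Sigma+\frac1nT^{-1}\succeq \E\,\frac{X\otimes X}{1+\langle X,TX\rangle}-o(1)\,\Sigma,
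\end{equation}
indexed by positive operators $T$. It holds for every distribution if the $T$ in the denominator is replaced by a random operator with mean at most $T$ (Theorem \ref{ThmFree}). It holds as it stands if the one-dimensional marginals have bounded kurtosis and $\tr(\Sigma T)=o(\sqrt n)$ (Theorem \ref{ThmKurt}). When the dimension is of order at most $n$, optimizing over $T$ gives the smallest eigenvalue of $\hat\Sigma$ up to $o(1)$, so \eqref{EqMaster} is sharp for each such design (Theorem \ref{ThmEdge}). Inequality \eqref{EqGordon} follows as soon as one scalar random variable concentrates, and we apply it to PCR.

The earlier results on the smallest eigenvalue that we know of fall into two groups. Under conditions on the marginals only, there are bounds such as $1-C\sqrt{p/n}$, which do not locate the edge of the spectrum; see Srivastava and Vershynin \cite{SV}, Koltchinskii and Mendelson \cite{KM}, Yaskov \cite{Y14}, Oliveira \cite{Oliveira} and Tropp \cite{Tropp}. The exact edge is known for independent coordinates and their linear images \cite{BY,BS,Tik}, and when a whole class of quadratic forms in $X$ concentrates; see Chafa\"i and Tikhomirov \cite{CT}, Yaskov \cite{Y16} and Fan et al.\ \cite{FMPW}. Our variational formula is an analogue of Lehner's formula in free probability \cite{Lehner,PvH}. The latter applies to Gaussian matrices and to sums of independent matrices of small norm \cite{BBvH,BvH}, whereas the summands of $\hat\Sigma$ have norm of order one when $p$ is of order $n$.

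In regression, benign overfitting was characterized by Bartlett et al.\ \cite{BLLT} for independent coefficients. Tsigler and Bartlett \cite{TB} and Barzilai and Shamir \cite{BaSh} allow for dependence and obtain bounds up to constant factors. For PCR with independent coefficients, see Green and Romanov \cite{GR} and Kim et al.\ \cite{Kim}. Distribution-free uniform bounds for the squared loss are given by Gy\"orfi et al.\ \cite[Chapter 11]{GKKW} and by Srebro, Sridharan, and Tewari \cite{SST}, at the price of constant and logarithmic factors. For the expected risk of truncated least squares, the logarithm was removed in \cite{MVZ}.

\subsection{Basic notation}

We do not assume that $X$ is centered. Its law is $\PX$, and $L^2$ stands for $L^2(\PX)$, where $h\in\HH$ is identified with $\langle h,\cdot\rangle$. We set $(g\otimes h)x=\langle h,x\rangle g$. The symbols $\preceq$, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ denote the Loewner order, the operator norm and the Hilbert--Schmidt norm. The set $\BB$ consists of all bounded self-adjoint operators $T$ with $T\succeq aI$ for some $a>0$. For a bounded positive operator $H$, let
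\[
\Sigma_H=\int\frac{x\otimes x}{1+\langle x,Hx\rangle}\,\PX(dx).
\]
If $H$ is random, it is held fixed in this integral. The eigenpairs of $\Sigma$ and $\hat\Sigma$, in nonincreasing order, are $(\lambda_j,u_j)$ and $(\hat\lambda_j,\hat u_j)$. We write $P_{>k}=I-\sum_{j\le k}u_j\otimes u_j$, define $\hat P_{>k}$ in the same way, and put $\tr_{>k}(\Sigma^m)=\sum_{j>k}\lambda_j^m$. For $y\in\R^n$, let $|y|_n^2=n^{-1}\sum_iy_i^2$. The letters $c,C$ stand for positive constants whose values may vary. They are absolute unless we say otherwise.

\section{Main results}

We state the lower bounds for $\hat\Sigma$ first and turn to regression afterwards. The proofs are collected in Section \ref{SecProofs}.

\subsection{Main result in the classical regime}

Without assumptions, $\hat\Sigma$ can be singular even if $n$ is much larger than the dimension, because the sample may miss rare directions. Our first theorem determines how much of the distribution has to be discounted to account for this.

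\begin{thm}\label{ThmClassical}
Let $\HH=\R^p$, $\theta\in(0,1)$ and $t>0$. With probability at least $1-e^{-t}$, there is a measurable function $\omega:\R^p\to[0,1]$, depending on $X_1,\dots,X_n$, such that
\begin{equation}\label{EqClassical}
\hat\Sigma\succeq\int(1-\omega(x))^2\,x\otimes x\,\PX(dx)
\end{equation}
and
\[
\|\omega\|_{L^2}^2\le\frac{1}{(1-\theta)^2\,n}\Big(p+1+\frac{2t+1}{\theta^2}\Big).
\]
\end{thm}

The choice $\theta=1/2$ gives $\|\omega\|_{L^2}^2\le C(p+t)/n$. If $p\to\infty$ and $t=o(p)$, then letting $\theta\to0$ slowly gives $\|\omega\|_{L^2}\le(1+o(1))\sqrt{p/n}$.

\begin{example}[Optimality of the constant]
Let $X$ be standard Gaussian and $p/n\to y\in(0,1)$. Take $r\to\infty$ with $r/p\to0$, and average \eqref{EqClassical} over the eigenvectors $\hat u_{p-r+1},\dots,\hat u_p$. Since $\chi_r^2/r$ has mean $1$ and variance $2/r$, we get
\[
\hat\lambda_{p-r+1}\ge(1-\|\omega\|_{L^2})^2-\sqrt{2/r}.
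\]
By the Marchenko--Pastur law \cite{MP}, the left-hand side is at most $(1-\sqrt y)^2+o(1)$ in probability. Thus every $\omega$ satisfying \eqref{EqClassical} has $\|\omega\|_{L^2}\ge\sqrt y-o(1)$.
\end{example}

\begin{example}[Truncated linear functions]
Since $\min(|a|,M)\le(1-\omega)|a|+\omega M$, inequality \eqref{EqClassical} implies
\[
\forall h\in\R^p,\ \forall M>0,\qquad \big\|\min(|\langle h,\cdot\rangle|,M)\big\|_{L^2}\le\|h\|_n+M\|\omega\|_{L^2}.
\]
The covering argument of \cite[Chapter 11]{GKKW} has a factor $2$ in front of $\|h\|_n$ and a remainder of order $M\sqrt{p\log(n)/n}$. Here both leading constants are one and there is no logarithm.
\end{example}

\subsection{Main results in the high-dimensional regime}

From now on, $\HH$ may have any dimension. The next theorem again makes no assumption on the design.

\begin{thm}\label{ThmFree}
For every $T\in\BB$, there is a bounded positive operator $H=H(X_1,\dots,X_n)$ such that $\E H\preceq T$ and, almost surely,
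\[
\hat\Sigma+\frac1nT^{-1}\succeq\Big(1-\frac1{\sqrt n}\Big)\Sigma_H .
\]
\end{thm}

In general, $H$ cannot be replaced by $T$. For instance, let $X$ be uniform on an orthonormal basis of $\R^p$, $n=4p$ and $T=I$. Then $\Sigma_T=2I/n$, while $\hat\Sigma$ is singular with probability tending to one. A fourth moment condition on the marginals removes this obstruction.

\begin{assumption}\label{AssKurt}
There is a constant $L\ge1$ such that
\[
\forall g\in\HH,\qquad \E\langle g,X\rangle^4\le L^4\big(\E\langle g,X\rangle^2\big)^2 .
\]
\end{assumption}

This is weaker than the sub-Gaussian assumption of \cite{HW}. It does not force $\|X\|^2$, or any other quadratic form, to concentrate.

\begin{thm}\label{ThmKurt}
Under Assumption \ref{AssKurt}, let $T\in\BB$ and $t\ge1$. Then, with probability at least $1-e^{-t}$,
\[
\hat\Sigma+\frac1nT^{-1}\succeq\Sigma_T-\delta\Sigma,\qquad
\delta=2L^3\frac{\sqrt{\tr(\Sigma T)}}{n^{1/4}}+3L^2\sqrt{\frac tn}.
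\]
\end{thm}

The kurtosis enters only the remainder, and the dimension does not enter at all. In the proportional regime, the bound is sharp for each individual design and after each bounded deterministic perturbation.

\begin{thm}\label{ThmEdge}
Under Assumption \ref{AssKurt}, let $\HH=\R^p$, let $B$ be a symmetric matrix, and define
\[
\Lambda=\sup_{T\in\BB}\lmin\Big(B+\Sigma_T-\frac1nT^{-1}\Big).
\]
If $p/n$, $\|\Sigma\|_\infty$ and $\|B\|_\infty$ are at most $K$, then
\[
\E\big|\lmin(\hat\Sigma+B)-\Lambda\big|\le Cn^{-1/6}
\]
with a constant $C$ depending only on $K$ and $L$.
\end{thm}

\begin{example}[The Marchenko--Pastur edge]
Under Assumption \ref{AssKurt}, suppose that $s>0$ and $z\in\R$ satisfy $s\Sigma-zI\in\BB$ and the Marchenko--Pastur equation
\[
\frac1s=1+\frac1n\tr\big(\Sigma(s\Sigma-zI)^{-1}\big).
\]
Put $T=(s\Sigma-zI)^{-1}/n$ and let $v$ be the standard deviation of $\langle X,TX\rangle$. Lemma \ref{LemMoments} below gives $\Sigma_T\succeq(s-L^2v)\Sigma$. By Theorem \ref{ThmKurt},
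\[
\hat\Sigma\succeq zI-(L^2v+\delta)\Sigma
\]
with probability at least $1-e^{-t}$. So the Gaussian lower bound persists as soon as a single quadratic form concentrates. For $\Sigma=I$ and $p<n$, one can take $s=1-\sqrt{p/n}$ and $z=(1-\sqrt{p/n})^2$.
\end{example}

We now come back to \eqref{EqGordon}. For $k\ge0$ with $\lambda_{k+1}>0$, let
\[
\mu_k=\frac{\tr_{>k}(\Sigma)}{n},\qquad
v_k=\frac{\Var^{1/2}(\|P_{>k}X\|^2)}{\tr_{>k}(\Sigma)},\qquad
\delta_k=C_0L^3\Big(v_k+\sqrt{\frac kn}+n^{-1/10}\Big),
\]
where $C_0$ is a sufficiently large absolute constant.

\begin{corollary}\label{CorGordon}
Under Assumption \ref{AssKurt}, with probability at least $1-e^{-\sqrt n}$,
\[
\forall h\in\HH,\qquad(1-\delta_k)\|h\|_{L^2}\le\|h\|_n+\sqrt{\mu_k}\,\|P_{>k}h\| .
\]
\end{corollary}

If the Karhunen--Lo\`eve coefficients are independent, then $v_k^2\le L^4\lambda_{k+1}/(n\mu_k)$. Hence Corollary \ref{CorGordon} contains \eqref{EqGordon}. When the tail norm does not concentrate, the Gaussian optimistic rate can fail \cite{ZDKS}. Theorem \ref{ThmKurt} still applies in that case, and the weights in $\Sigma_T$ supply the correction. We do not claim that the exponents $1/4$, $1/6$ and $1/10$ in the remainders are optimal.

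\subsection{Principal component regression}

Let $S_nh=(\langle h,X_i\rangle)_{i\le n}$, $\mathbf Y=(Y_i)_{i\le n}$ and $\boldsymbol\epsilon=(\epsilon_i)_{i\le n}$. Choose an orthonormal basis $\hat v_1,\dots,\hat v_n$ of $\R^n$ such that $S_n\hat u_j=(n\hat\lambda_j)^{1/2}\hat v_j$ whenever $\hat\lambda_j>0$. For $\hat\lambda_d>0$, least squares on the span of $\hat u_1,\dots,\hat u_d$ gives the PCR estimator
\[
\EstPCR=\sum_{j\le d}(n\hat\lambda_j)^{-1/2}\langle\mathbf Y,\hat v_j\rangle\hat u_j .
\]
For $d=n$, this is the minimum-norm interpolator. We abbreviate $e_j=\langle\boldsymbol\epsilon,\hat v_j\rangle$.

\begin{corollary}\label{CorPCR}
Consider the model \eqref{EqModel} under Assumption \ref{AssKurt}, with $\sigma>0$ and $\E\epsilon^4\le L^4\sigma^4$. With probability at least $1-e^{-\sqrt n}$, every $g\in\HH$ satisfies
\begin{equation}\label{EqOptimistic}
(1-\delta_k)\big(\sigma^2+\|g-f\|_{L^2}^2\big)^{1/2}\le|\mathbf Y-S_ng|_n+\sqrt{\mu_k}\,\|P_{>k}(g-f)\| .
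\end{equation}
On the same event, for all $d$ with $\hat\lambda_d>0$,
\begin{align}
(1-\delta_k)\big(\sigma^2+\|\EstPCR-f\|_{L^2}^2\big)^{1/2}
&\le\big(\hat\lambda_{d+1}^{1/2}+\mu_k^{1/2}\big)\|f\|\notag\\
&\quad+\Big(\frac1n\sum_{j>d}e_j^2\Big)^{1/2}+\Big(\frac1n\sum_{j\le d}\frac{\mu_k}{\hat\lambda_j}e_j^2\Big)^{1/2}.\label{EqPCR}
\end{align}
\end{corollary}

The noise only has to be uncorrelated with $X$, so the linear model may be misspecified.

\begin{example}[Isotropic design]
Let $X$ be standard Gaussian in $\R^p$ and independent of $\epsilon$. Let $f=0$, $k=0$ and $p/n\to y>1$. Then $\|\hat f_n^{PCR}\|^2$ is distributed as $n|\boldsymbol\epsilon|_n^2/\chi^2_{p-n+1}$, which tends to $\sigma^2/(y-1)$. For $g=\hat f_n^{PCR}$, both sides of \eqref{EqOptimistic} therefore tend to $\sigma\sqrt{y/(y-1)}$.
\end{example}

\begin{example}[Benign overfitting without independence]
Consider a sequence of models with fixed $L$ and $\sigma$ such that $k/n$, $v_k$ and $\mu_k\|f\|^2$ tend to zero. For $d=n$, the right-hand side of \eqref{EqPCR} is at most $o(1)+(\mu_k/\hat\lambda_n)^{1/2}|\boldsymbol\epsilon|_n$. Hence the upward bias $\hat\lambda_n\ge(1-o(1))\mu_k$ implies $\|\hat f_n^{PCR}-f\|_{L^2}\to0$ in probability.

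For all but $o(n)$ eigenvalues, this upward bias follows from the effective rank condition of \cite{BLLT}. Indeed, suppose that
\[
\gamma=v_k^2+n\frac{\tr_{>k}(\Sigma^2)}{(\tr_{>k}(\Sigma))^2}\to0 .
\]
The matrix $K'=n^{-1}(\langle P_{>k}X_i,P_{>k}X_j\rangle)_{i,j\le n}$ satisfies $\E\|K'-\mu_kI\|_2^2\le n\mu_k^2\gamma$. By Markov's inequality, with probability at least $1-\gamma^{1/4}$, at most $n\gamma^{1/4}$ of its eigenvalues differ from $\mu_k$ by more than $\gamma^{1/4}\mu_k$. The full normalized Gram matrix exceeds $K'$ by a positive matrix of rank at most $k$. For $d=\lfloor n-n\gamma^{1/4}\rfloor$ and large $n$, we thus get $\hat\lambda_d\ge(1-\gamma^{1/4})\mu_k$ and $\hat\lambda_{d+1}\le2\mu_k$. If $\E(\epsilon\,|\,X)=0$ and $\E(\epsilon^2\,|\,X)=\sigma^2$, then $n^{-1}\sum_{j>d}e_j^2$ has mean $\sigma^2(n-d)/n\to0$. So the training error of $\EstPCR$ tends to zero in probability, and by \eqref{EqPCR} so does $\|\EstPCR-f\|_{L^2}$.
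\end{example}

\section{Main tools}

This section constructs the random weights in Theorems \ref{ThmClassical} and \ref{ThmFree}. The first come from a concave maximization problem and the second from an operator-valued martingale.

\subsection{A concave maximization problem}

Let $\HH=\R^p$. For $A,H\in\BB$ and $\nu\ge0$, put
\[
\omega_H(x)=\frac{\langle x,Hx\rangle}{1+\langle x,Hx\rangle},\qquad
J_{A,\nu}(H)=\nu\int\omega_H\,d\PX+\log\det H-\tr(AH).
\]
The function $J_{A,\nu}$ is smooth and strictly concave on $\BB$. Since $0\le\omega_H\le1$, it tends to $-\infty$ at the boundary of $\BB$ and at infinity. We denote its unique maximizer by $H(A,\nu)$. The first-order condition below resembles the equation of an M-estimator of scatter \cite{Maronna}. A squared leverage correction like $(1-\omega_H)^2$ also appears in the predictor of Forster and Warmuth \cite{FW}.

\begin{lemma}\label{LemConcave}
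Let $A\in\BB$, $\nu\ge0$ and $H=H(A,\nu)$.
\begin{itemize}
\item[(i)] We have $A=H^{-1}+\nu\int(1-\omega_H(x))^2\,x\otimes x\,\PX(dx)$ and
\[
\tr(AH)=p+\nu\int(\omega_H-\omega_H^2)\,d\PX .
\]
\item[(ii)] For every $x\in\R^p$, we have $\omega_H(x)\le\langle x,H(A+x\otimes x,\nu)x\rangle$.
\item[(iii)] If $H'=H(A,\nu+1)$, then $\|\omega_{H'}-\omega_H\|_{L^2}\le1/(2\nu+1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first identity says that the gradient of $J_{A,\nu}$ vanishes at $H$. Multiply it by $H$, take the trace and use $(1-\omega_H(x))\langle x,Hx\rangle=\omega_H(x)$ to get the second.

(ii) Let $x\ne0$, $H_u=H(A+u\,x\otimes x,\nu)$ and $q(u)=\langle x,H_ux\rangle$. Let $\mathcal L_u$ be the negative Hessian of $J_{A,\nu}$ at $H_u$, which does not involve the linear term. It acts on symmetric matrices with the trace inner product. Since $H\mapsto\omega_H(y)$ is concave for every $y$, the map $\mathcal L_u$ dominates $D\mapsto H_u^{-1}DH_u^{-1}$. Hence $\mathcal L_u^{-1}$ is dominated by $D\mapsto H_uDH_u$. The implicit function theorem gives $\frac{d}{du}H_u=-\mathcal L_u^{-1}(x\otimes x)$, so that
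\[
q'(u)=-\tr\big((x\otimes x)\,\mathcal L_u^{-1}(x\otimes x)\big)\ge-q(u)^2 .
\]
Thus $1/q(1)\le1/q(0)+1$, which is the claim.

(iii) For $w(q)=q/(1+q)$ and $q,\tilde q\ge0$, we have
\[
w(q)+w'(q)(\tilde q-q)-w(\tilde q)=(1+\tilde q)\big(w(\tilde q)-w(q)\big)^2 .
\]
Put $r=\|\omega_{H'}-\omega_H\|_{L^2}$. This identity, the concavity of $\log\det$ and the first-order conditions give
\[
J_{A,\nu}(H)-J_{A,\nu}(H')\ge\nu r^2,\qquad J_{A,\nu+1}(H')-J_{A,\nu+1}(H)\ge(\nu+1)r^2 .
\]
Adding them yields $(2\nu+1)r^2\le\int(\omega_{H'}-\omega_H)\,d\PX\le r$.
\end{proof}

For a matrix $S\succeq0$, define
\[
\Delta(S)=\inf\Big\{\|\omega\|_{L^2}^2:\ 0\le\omega\le1,\ \int(1-\omega(x))^2\,x\otimes x\,\PX(dx)\preceq S\Big\}.
\]

\begin{lemma}\label{LemDelta}
The infimum is attained. The function $\Delta$ takes values in $[0,1]$ and is convex and lower semicontinuous.
\end{lemma}

\begin{proof}
The function $\omega=1$ is always admissible. The set of admissible pairs $(\omega,S)$ is convex and, by Fatou's lemma, closed. It is therefore weakly closed. The claims follow because $\{0\le\omega\le1\}$ is weakly compact in $L^2$ and $\|\cdot\|_{L^2}^2$ is convex and weakly lower semicontinuous.
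\end{proof}

\subsection{An operator-valued martingale}

The barrier method of Batson, Spielman, and Srivastava \cite{BSS}, adapted to random vectors in \cite{SV}, adds the observations one at a time. After each of them, it subtracts a multiple of the identity while keeping the trace of the inverse under control. We subtract an operator instead, chosen so that the whole inverse becomes a martingale.

Extend the design to an infinite i.i.d.\ sequence. Let $\Gamma_1<\Gamma_2<\dots$ be the arrival times of an independent Poisson process of rate one. Fix $T\in\BB$ and $\kappa\ge0$, and put $F(H)=\tr(\Sigma H\Sigma H)$. Define a right-continuous process $(H_s)_{s\ge0}$ by $H_0=T$ and the rules
\begin{align*}
\frac{d}{ds}H_s&=H_s\big(\Sigma_{H_s}-\kappa F(H_s)\Sigma\big)H_s&&\text{between arrivals},\\
H_{\Gamma_i}&=\big(H_{\Gamma_i-}^{-1}+X_i\otimes X_i\big)^{-1}&&\text{at arrivals}.
\end{align*}
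We write $q_s(x)=\langle x,H_sx\rangle$ and $F_s=F(H_s)$. The martingale corresponds to $\kappa=0$. Taking $\kappa>0$ will damp its fluctuations.

\begin{lemma}\label{LemFlow}
The process exists in $\BB$ for all $s\ge0$ and satisfies $H_s\preceq e^sT$. Moreover, the following holds.
\begin{itemize}
\item[(i)] The time $\zeta=\min(n,\Gamma_n)$ satisfies $\E\zeta\ge n-\sqrt n/2$ and
\[
n\hat\Sigma+T^{-1}\succeq\int_0^\zeta\big(\Sigma_{H_s}-\kappa F_s\Sigma\big)\,ds .
\]
\item[(ii)] For every $x\in\HH$,
\[
q_s(x)=\langle x,Tx\rangle+N_s(x)-\kappa\int_0^sF_r\langle x,H_r\Sigma H_rx\rangle\,dr,
\]
where $(N_s(x))_{s\ge0}$ is a centered martingale with
\[
\E N_s(x)^2\le\E\int_0^s\int\langle x,H_ry\rangle^4\,\PX(dy)\,dr .
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $H,H'\succeq aI$, we have $\|\Sigma_H-\Sigma_{H'}\|_\infty\le a^{-2}\|H-H'\|_\infty$. So the vector field is bounded and Lipschitz in operator norm on each set $\{aI\preceq H\preceq bI\}$ with $a>0$, and local solutions exist and are unique. By the Cauchy--Schwarz inequality,
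\begin{equation}\label{EqJump}
0\le j_s(x,y):=\frac{\langle x,H_sy\rangle^2}{1+q_s(y)}\le q_s(x).
\end{equation}
Between arrivals, we have
\begin{equation}\label{EqDrift}
\frac{d}{ds}q_s(x)=\int j_s(x,y)\,\PX(dy)-\kappa F_s\langle x,H_s\Sigma H_sx\rangle\le q_s(x).
\end{equation}
At time $\Gamma_i$, the Sherman--Morrison formula shows that $q_s(x)$ decreases by $j_{\Gamma_i-}(x,X_i)$. Hence $H_s\preceq e^sT$ as long as the process exists. Differentiating the inverse gives
\begin{equation}\label{EqInverse}
H_s^{-1}=T^{-1}+\sum_{i:\Gamma_i\le s}X_i\otimes X_i-\int_0^s\big(\Sigma_{H_r}-\kappa F_r\Sigma\big)\,dr .
\end{equation}
Thus $H_s^{-1}$ also stays bounded on bounded time intervals, and the process exists for all times.

For (i), take $s=\zeta$ in \eqref{EqInverse}. The left-hand side is positive, and the sum involves only indices $i\le n$. Since $\Gamma_n$ has mean and variance $n$, we also have $\E(n-\zeta)=\frac12\E|\Gamma_n-n|\le\sqrt n/2$.

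By \eqref{EqDrift}, the identity in (ii) holds with
\[
N_s(x)=\int_0^s\int j_r(x,y)\,\PX(dy)\,dr-\sum_{i:\Gamma_i\le s}j_{\Gamma_i-}(x,X_i).
\]
The points $(\Gamma_i,X_i)$ form a Poisson random measure with intensity $dr\,\PX(dy)$, and $-N_s(x)$ is the compensated integral of the predictable function $j_{r-}(x,y)$. By \eqref{EqJump}, this function is bounded on bounded time intervals. So $N_s(x)$ is a centered martingale with second moment $\E\int_0^s\int j_r(x,y)^2\,\PX(dy)\,dr$. It remains to use $j_r(x,y)\le\langle x,H_ry\rangle^2$.
\end{proof}

\subsection{Moment bounds}

\begin{lemma}\label{LemMoments}
Under Assumption \ref{AssKurt}, every $\phi\in L^2$ and every bounded positive operator $D$ satisfy
\[
\int|\phi(x)|\,x\otimes x\,\PX(dx)\preceq L^2\|\phi\|_{L^2}\Sigma,\qquad
\E^{1/2}\langle X,DX\rangle^2\le L^2\tr(D\Sigma).
\]
\end{lemma}

\begin{proof}
The first bound is the Cauchy--Schwarz inequality for $\int|\phi|\langle h,\cdot\rangle^2d\PX$. For the second, write $\langle X,DX\rangle=\sum_j\langle D^{1/2}g_j,X\rangle^2$ with an orthonormal basis $(g_j)$ and apply Minkowski's inequality.
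\end{proof}

\section{Proofs}\label{SecProofs}

\subsection{Proof of Theorem \ref{ThmClassical}}

We estimate one product by a forward and by a backward supermartingale. Such a pairing was used by Aden-Ali et al.\ \cite{ACSZ} to turn leave-one-out bounds into high probability bounds.

Fix $\rho>0$. For $1\le k\le n$, put $A_k=\rho I+\sum_{i\le k}X_i\otimes X_i$ and
\[
\omega_k=\omega_{H(A_k,k)},\qquad a_k=\int\omega_k\,d\PX,\qquad b_k=\int\omega_k^2\,d\PX .
\]
Let $m=\lceil(1-\theta)n\rceil$ and, for $m<k\le n$, let $\xi_k=\omega_{H(A_{k-1},k)}(X_k)$.

\emph{Backward in time.} The $\sigma$-fields $\mathcal G_k=\sigma(A_k,X_{k+1},\dots,X_n)$ decrease in $k$, and $\xi_k$ is $\mathcal G_{k-1}$-measurable. By exchangeability, $\E(X_k\otimes X_k\,|\,\mathcal G_k)=(A_k-\rho I)/k$. Parts (ii) and (i) of Lemma \ref{LemConcave} therefore give
\[
\E(\xi_k\,|\,\mathcal G_k)\le\frac1k\tr\big(A_kH(A_k,k)\big)=\frac pk+a_k-b_k .
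\]
Consider
\[
U=\prod_{k=m+1}^n(1+\theta\xi_k)\exp\Big(-\theta\Big(\frac pk+a_k-b_k\Big)\Big).
\]
The factor with index $k$ has conditional mean at most one given $\mathcal G_k$, and all later factors are $\mathcal G_k$-measurable. Conditioning successively on $\mathcal G_{m+1},\dots,\mathcal G_n$ shows that $\E U\le1$.

\emph{Forward in time.} On $[0,1]$, the function $w\mapsto(1+\theta w)^{-1}$ is $\theta$-Lipschitz and bounded by $1-\theta w+\theta^2w^2$. By Lemma \ref{LemConcave}(iii) with $\nu=k-1$,
\[
\E\big((1+\theta\xi_k)^{-1}\,\big|\,X_1,\dots,X_{k-1}\big)\le1-\theta a_{k-1}+\theta^2b_{k-1}+\frac\theta k .
\]
Hence $\E W\le1$ for
\[
W=\prod_{k=m+1}^n(1+\theta\xi_k)^{-1}\exp\Big(\theta a_{k-1}-\theta^2b_{k-1}-\frac\theta k\Big).
\]

\emph{Conclusion.} In $UW$, the $\xi_k$ cancel and the $a_k$ telescope. Using $a_m\ge b_m$, $a_n\le1$ and $\sum_{k=m+1}^n1/k\le\theta/(1-\theta)$, we get
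\[
\frac1\theta\log(UW)\ge(1-\theta)\sum_{k=m}^nb_k-1-\frac{\theta(p+1)}{1-\theta}.
\]
Since $\E\sqrt{UW}\le1$ by the Cauchy--Schwarz inequality, it follows that
\begin{equation}\label{EqExpMoment}
\E\exp\Big(\frac{\theta(1-\theta)}2\sum_{k=m}^nb_k\Big)\le\exp\Big(\frac\theta2+\frac{\theta^2(p+1)}{2(1-\theta)}\Big).
\end{equation}
Let $\hat\Sigma^{(k)}=k^{-1}\sum_{i\le k}X_i\otimes X_i$. Lemma \ref{LemConcave}(i) shows that $\Delta(\hat\Sigma^{(k)}+\rho I)\le b_k$. As $\E(\hat\Sigma^{(k)}\,|\,\hat\Sigma)=\hat\Sigma$ and $n-m+1\ge\theta n$, the convexity of $\Delta$ gives
\[
\theta n\,\Delta(\hat\Sigma+\rho I)\le\E\Big(\sum_{k=m}^nb_k\,\Big|\,\hat\Sigma\Big).
\]
By Jensen's inequality, $\E\exp(\theta^2(1-\theta)n\Delta(\hat\Sigma+\rho I)/2)$ is at most the right-hand side of \eqref{EqExpMoment}. By lower semicontinuity and Fatou's lemma, this remains true for $\rho=0$. Markov's inequality now yields
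\[
n\Delta(\hat\Sigma)\le\frac{p+1}{(1-\theta)^2}+\frac{2t+\theta}{\theta^2(1-\theta)}
\]
with probability at least $1-e^{-t}$. Take for $\omega$ a minimizer from Lemma \ref{LemDelta}.\qed

\subsection{Proof of Theorem \ref{ThmFree}}

Apply Lemma \ref{LemFlow} with $\kappa=0$, so that $\E H_s=T$ for all $s$. Let $\E'$ denote expectation over the arrival times only, and set
\[
H=\frac1n\,\E'\int_0^\zeta H_s\,ds .
\]
This is a bounded positive operator that depends only on $X_1,\dots,X_n$. Since $\zeta\le n$, we have $\E H\preceq T$. For every $x$, the Cauchy--Schwarz inequality gives
\[
(\E\zeta)^2\le\E'\int_0^\zeta(1+q_s(x))\,ds\cdot\E'\int_0^\zeta\frac{ds}{1+q_s(x)}
\le n(1+\langle x,Hx\rangle)\,\E'\int_0^\zeta\frac{ds}{1+q_s(x)} .
\]
The left-hand side of the operator inequality in Lemma \ref{LemFlow}(i) does not depend on the arrival times. Applying $\E'$ to that inequality, we obtain
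\[
n\hat\Sigma+T^{-1}\succeq\frac{(\E\zeta)^2}{n}\Sigma_H\succeq(n-\sqrt n)\Sigma_H .
\]
Division by $n$ finishes the proof.\qed

\subsection{Proof of Theorem \ref{ThmKurt}}

Put $\tau=\tr(\Sigma T)$ and apply Lemma \ref{LemFlow} with $\kappa=L^6\sqrt n$. Take expectations in part (ii) at $s=n$, use $q_n(x)\ge0$ and integrate with respect to $\PX(dx)$. This gives
\begin{equation}\label{EqBudget}
\E\int_0^nF_s^2\,ds\le\frac\tau\kappa .
\end{equation}
By Assumption \ref{AssKurt} and Lemma \ref{LemMoments},
\[
\iint\langle x,H_sy\rangle^4\,\PX(dy)\,\PX(dx)\le L^4\int\langle x,H_s\Sigma H_sx\rangle^2\,\PX(dx)\le L^8F_s^2 .
\]
Together with Lemma \ref{LemFlow}(ii) and \eqref{EqBudget}, this shows that
\begin{equation}\label{EqFluct}
\forall s\le n,\qquad\E\|N_s\|_{L^2}^2\le\frac{L^8\tau}\kappa .
\end{equation}
We have $q_s(x)\le\langle x,Tx\rangle+|N_s(x)|$, and $q\mapsto(1+q)^{-1}$ is decreasing and $1$-Lipschitz on $[0,\infty)$. So Lemma \ref{LemMoments} gives $\Sigma_{H_s}\succeq\Sigma_T-L^2\|N_s\|_{L^2}\Sigma$. Inserting this into Lemma \ref{LemFlow}(i) and using $\Sigma_T\preceq\Sigma$, we arrive at
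\[
n\hat\Sigma+T^{-1}\succeq n\Sigma_T-R\Sigma,\qquad R=n-\zeta+\int_0^n\big(L^2\|N_s\|_{L^2}+\kappa F_s\big)\,ds .
\]
Define
\[
Z_T=\sup_{\|h\|_{L^2}\le1}\big\langle h,\big(\Sigma_T-n^{-1}T^{-1}-\hat\Sigma\big)h\big\rangle .
\]
Then $\hat\Sigma+n^{-1}T^{-1}\succeq\Sigma_T-Z_T\Sigma$ and $0\le Z_T\le R/n$. By \eqref{EqBudget}, \eqref{EqFluct} and the Cauchy--Schwarz inequality,
\begin{equation}\label{EqMeanZ}
\E Z_T\le\frac1{2\sqrt n}+L^6\sqrt{\frac\tau\kappa}+\sqrt{\frac{\kappa\tau}n}=\frac1{2\sqrt n}+2L^3\frac{\sqrt\tau}{n^{1/4}} .
\end{equation}
Finally, Lemma \ref{LemConc} in the appendix applies to $nZ_T$ with $w=L^4$. It gives $Z_T\le\E Z_T+2L^2\sqrt{t/n}\le\delta$ with probability at least $1-e^{-t}$.\qed

\subsection{Proof of Theorem \ref{ThmEdge}}

In this proof, constants may depend on $K$ and $L$. Let $\eta=n^{-1/6}$ and $\ell=\E\lmin(\hat\Sigma+B)$. By Lemma \ref{LemConc}, the variance of $\lmin(\hat\Sigma+B)$ is at most $C/n$. It thus suffices to prove $|\ell-\Lambda|\le C\eta$. Since $|\ell|,|\Lambda|\le2K$, we may assume that $n$ is large.

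\emph{Lower bound for $\ell$.} For $T\in\BB$, let $T'=(T^{-1}+\eta nI)^{-1}$. Then $\Sigma_{T'}\succeq\Sigma_T$ and $\tr(\Sigma T')\le K^2/\eta$. Hence
\[
\hat\Sigma+B\succeq B+\Sigma_T-n^{-1}T^{-1}-(\eta+KZ_{T'})I,
\]
and $\E Z_{T'}\le C\eta^{-1/2}n^{-1/4}=C\eta$ by \eqref{EqMeanZ}. Taking the supremum over $T$ gives $\ell\ge\Lambda-C\eta$.

\emph{Upper bound for $\ell$.} We follow the classical leave-one-out derivation of the Marchenko--Pastur equation. However, we fix the vector in each quadratic form and use concentration with respect to the remaining sample.

Adding a multiple of $I$ to $B$ shifts $\ell$ and $\Lambda$ equally. So we may assume $\ell=3\eta$ and $\|B\|_\infty\le C$, and we have to show $\Lambda\ge-C\eta$. Let
\[
M_k=nB+\sum_{i\le k}X_i\otimes X_i,\qquad\Omega_k=\{M_k\succeq\eta nI\}.
\]
These events increase in $k$. Testing $M_k$ against a bottom eigenvector of $M_{k-1}$ shows that $\E\lmin(M_k)\le\E\lmin(M_{k-1})+K$. Thus $\E\lmin(M_{n-2})\ge3\eta n-2K$, and Lemma \ref{LemConc} yields
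\[
\pi:=\PP(\Omega_{n-2}^c)\le\exp(-cn^{2/3}).
\]
Let $G=M_{n-1}^{-1}$ on $\Omega_{n-1}$ and $G=0$ otherwise. Define $G'$ in the same way from $M_{n-2}$ and $\Omega_{n-2}$. Both have norm at most $(\eta n)^{-1}$. We will use $T=\E G$. For a unit vector $u$, the Cauchy--Schwarz inequality gives $\PP(\Omega_{n-1})^2\le\langle u,Tu\rangle\,\E|\langle u,M_{n-1}u\rangle|$. Therefore $T\in\BB$ and
\begin{equation}\label{EqTinv}
\|T^{-1}\|_\infty\le Cn .
\end{equation}

Fix $x\in\R^p$, and put $q=\langle x,Gx\rangle$ and $q'=\langle x,G'x\rangle$. On $\Omega_{n-2}$, we have $0\le q'-q\le\langle G'x,X_{n-1}\rangle^2$ and $\|G'x\|^2\le q'/(\eta n)$. Outside $\Omega_{n-2}$, we have $|q-q'|\le\|x\|^2/(\eta n)$. Since $X_{n-1}$ is independent of $G'$, Assumption \ref{AssKurt} gives
\[
\E(q-q')^2\le\frac{C}{(\eta n)^2}\big(\E q'^2+\pi\|x\|^4\big).
\]
By \eqref{EqTinv}, $\pi\|x\|^4\le C\pi n^2(\E q)^2\le C\E q^2$. Moreover, $\E q'^2\le2\E q^2+2\E(q-q')^2$. For large $n$, we conclude that $\E(q-q')^2\le C(\eta n)^{-2}\E q^2$. The Efron--Stein inequality and symmetry give $\Var q\le C(\eta^2n)^{-1}\E q^2=C\eta^4\E q^2$. Hence $\Var q\le C\eta^4(\E q)^2$ for large $n$. Since $\E q=\langle x,Tx\rangle$, it follows that
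\[
\E\Big(\frac1{1+\langle x,Gx\rangle}-\frac1{1+\langle x,Tx\rangle}\Big)^2\le\frac{\Var q}{(1+\E q)^2}\le C\eta^4 .
\]
Integrating over $x$ and applying Lemma \ref{LemMoments}, we obtain
\begin{equation}\label{EqSigmaG}
\E\|\Sigma_G-\Sigma_T\|_\infty\le C\eta^2 .
\end{equation}

Next, take expectations in $I=M_nM_n^{-1}$ on $\Omega_n$. By exchangeability,
\[
\PP(\Omega_n)I=n\,\E\big((B+X_n\otimes X_n)M_n^{-1}\mathbf 1_{\Omega_n}\big).
\]
Replacing $\PP(\Omega_n)$ by $1$ and $\mathbf 1_{\Omega_n}$ by $\mathbf 1_{\Omega_{n-1}}$ causes an error of norm at most $Cn\pi/\eta\le C\eta$. Here we use that $X_n$ is independent of $\Omega_{n-1}$ and that $\E\|X_n\|^2\le K^2n$. On $\Omega_{n-1}$, the Sherman--Morrison formula shows that the conditional means of $M_n^{-1}$ and $(X_n\otimes X_n)M_n^{-1}$, given $X_1,\dots,X_{n-1}$, are $G-G\Sigma_GG$ and $\Sigma_GG$. Hence, by \eqref{EqSigmaG},
\[
\|I-n(B+\Sigma_T)T\|_\infty\le C\eta+\frac{C}{\eta^2n}+\frac1\eta\,\E\|\Sigma_G-\Sigma_T\|_\infty\le C\eta .
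\]
Multiplying by $n^{-1}T^{-1}$ from the right and using \eqref{EqTinv}, we get $\|n^{-1}T^{-1}-B-\Sigma_T\|_\infty\le C\eta$. Thus $\Lambda\ge-C\eta$.\qed

\subsection{Proof of Corollary \ref{CorGordon}}

We may assume $\delta_k<1$, and in particular $k\le n$. Let $J=\lceil3n^{1/10}\rceil$ and $\theta\in\{1/J,\dots,(J-1)/J\}$. Define
\[
T=\frac ak\sum_{j\le k}\lambda_j^{-1}u_j\otimes u_j+\frac b{n\mu_k}P_{>k},\qquad a=\frac{\sqrt{k/n}}{L^2\theta},\qquad b=\frac{1-\theta}\theta,
\]
where the first term is absent if $k=0$. Then $\tr(\Sigma T)=a+b\le2J$ and
\[
\frac1nT^{-1}\preceq\theta L^2\sqrt{\frac kn}\,\Sigma+\frac{\theta\mu_k}{1-\theta}P_{>k}.
\]
Lemma \ref{LemMoments} gives $\E^{1/2}(\langle X,TX\rangle-b)^2\le L^2a+bv_k$. By convexity, $(1+q)^{-1}\ge\theta-\theta^2|q-b|$ for all $q\ge0$. A second application of Lemma \ref{LemMoments} thus yields
\[
\Sigma_T\succeq\theta\big(1-L^2\sqrt{k/n}-L^2v_k\big)\Sigma .
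\]
Apply Theorem \ref{ThmKurt} with $t=\sqrt n+\log J$. Its remainder satisfies $\delta/\theta\le CL^3J^{3/2}n^{-1/4}\le CL^3n^{-1/10}$. By the union bound, with probability at least $1-e^{-\sqrt n}$, all $\theta$ in the grid and all $h\in\HH$ satisfy
\begin{equation}\label{EqGrid}
\Big(1-CL^3\big(v_k+\sqrt{k/n}+n^{-1/10}\big)\Big)\|h\|_{L^2}^2\le\frac{\alpha^2}{\theta}+\frac{\beta^2}{1-\theta},
\end{equation}
where $\alpha=\|h\|_n$ and $\beta=\sqrt{\mu_k}\|P_{>k}h\|$.

If $\alpha+\beta=0$, the claim follows at once. Otherwise, put $\theta_*=\alpha/(\alpha+\beta)$ and choose $\theta=(\lfloor(J-2)\theta_*\rfloor+1)/J$. Then $\theta\ge(1-2/J)\theta_*$ and $1-\theta\ge(1-2/J)(1-\theta_*)$. So the right-hand side of \eqref{EqGrid} is at most $(\alpha+\beta)^2/(1-2/J)$. For $C_0$ large enough, we obtain $(1-\delta_k)\|h\|_{L^2}^2\le(\alpha+\beta)^2$, which implies the claim.\qed

\subsection{Proof of Corollary \ref{CorPCR}}

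The vector $(X,\epsilon)\in\HH\oplus\R$ has second moment operator $\Sigma\oplus\sigma^2$. By Minkowski's inequality, it satisfies Assumption \ref{AssKurt} with constant $\sqrt2L$. The previous proof did not use the order of the eigenvalues. It therefore applies to $(X,\epsilon)$ with the $k+1$ distinguished eigenvectors $(u_1,0),\dots,(u_k,0),(0,1)$, and with the same $\mu_k$ and $v_k$. Taking $h=(f-g,1)$ proves \eqref{EqOptimistic}.

For the PCR estimator, we have
\begin{align*}
\EstPCR-f&=-\hat P_{>d}f+\sum_{j\le d}(n\hat\lambda_j)^{-1/2}e_j\hat u_j,\\
\mathbf Y-S_n\EstPCR&=S_n\hat P_{>d}f+\sum_{j>d}e_j\hat v_j .
\end{align*}
Insert these identities into \eqref{EqOptimistic}. The triangle inequality and $\|\hat P_{>d}f\|_n^2\le\hat\lambda_{d+1}\|f\|^2$ give \eqref{EqPCR}.\qed

\begin{thebibliography}{99}\small

\bibitem{ACSZ} I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In \emph{FOCS}, 2023.

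\bibitem{BS} Z. D. Bai and J. W. Silverstein. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. \emph{Ann. Probab.}, 26, 1998.

\bibitem{BY} Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Ann. Probab.}, 21, 1993.

\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.}, 234, 2023.

\bibitem{BLLT} P. L. Bartlett, P. M. Long, G. Lugosi, and A. Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci. USA}, 117, 2020.

\bibitem{BaSh} D. Barzilai and O. Shamir. Generalization in kernel regression under realistic assumptions. arXiv:2312.15995.

\bibitem{BSS} J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.

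\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. Concentration inequalities using the entropy method. \emph{Ann. Probab.}, 31, 2003.

\bibitem{BvH} T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.}, 34, 2024.

\bibitem{CT} D. Chafa\"i and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields}, 170, 2018.

\bibitem{FMPW} Z. Fan, R. Ma, E. Paquette, and Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

\bibitem{FW} J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.}, 64, 2002.

\bibitem{Gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317. Springer, 1988.

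\bibitem{GR} A. Green and E. Romanov. The high-dimensional asymptotics of principal component regression. arXiv:2405.11676.

\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak, and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem{HW} L. Hucker and M. Wahl. A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959.

\bibitem{Kim} J. Kim, H. Fu, P. Bartlett, J. D. Lee, and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

\bibitem{KZSS} F. Koehler, L. Zhou, D. J. Sutherland, and N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. In \emph{NeurIPS}, 2021.

\bibitem{KM} V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015.

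\bibitem{Lehner} F. Lehner. Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.}, 121, 1999.

\bibitem{MP} V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.}, 1, 1967.

\bibitem{Maronna} R. A. Maronna. Robust M-estimators of multivariate location and scatter. \emph{Ann. Statist.}, 4, 1976.

\bibitem{MVZ} J. Mourtada, T. Va\v{s}kevi\v{c}ius, and N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919.

\bibitem{Oliveira} R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166, 2016.

\bibitem{PvH} E. Parmaksiz and R. van Handel. Computing extreme singular values of free operators. Preprint, 2025.

\bibitem{SST} N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In \emph{NeurIPS}, 2010.

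\bibitem{SV} N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.}, 41, 2013.

\bibitem{Tik} K. Tikhomirov. The limit of the smallest singular value of random matrices with i.i.d.\ entries. \emph{Adv. Math.}, 284, 2015.

\bibitem{Tropp} J. A. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.

\bibitem{TB} A. Tsigler and P. L. Bartlett. Benign overfitting in ridge regression. \emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem{Y14} P. Yaskov. Lower bounds on the smallest eigenvalue of a sample covariance matrix. \emph{Electron. Commun. Probab.}, 19, 2014.

\bibitem{Y16} P. Yaskov. Controlling the least eigenvalue of a random Gram matrix. \emph{Linear Algebra Appl.}, 504, 2016.

\bibitem{ZDKS} L. Zhou, Z. Dai, F. Koehler, and N. Srebro. Uniform convergence with square-root Lipschitz loss. In \emph{NeurIPS}, 2023.

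\bibitem{ZKSS} L. Zhou, F. Koehler, D. J. Sutherland, and N. Srebro. Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression. \emph{ACM/IMS J. Data Sci.}, 1, 2024.

\end{thebibliography}

\appendix

\section{A concentration inequality}

Let $Z$ be a square-integrable function of independent variables $X_1,\dots,X_m$ that is bounded from above. Let $Z_i'$ be obtained by replacing $X_i$ with an independent copy $X_i'$, and put
\[
V_+=\sum_{i\le m}\E\big((Z-Z_i')_+^2\,\big|\,X_1,\dots,X_m\big).
\]
The Efron--Stein inequality states that $\Var Z\le\E V_+$. By Boucheron, Lugosi, and Massart \cite[Theorem 2 and Corollary 3]{BLM}, if $V_+\le v$ almost surely, then $\PP(Z>\E Z+s)\le e^{-s^2/(4v)}$ for all $s>0$.

\begin{lemma}\label{LemConc}
Let $D\subseteq\HH$ be nonempty with $\sup_{h\in D}\E\langle h,X\rangle^4\le w$, and let $\phi:D\to\R$ be continuous and bounded from above. Then
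\[
Z=\sup_{h\in D}\Big(\phi(h)-\sum_{i\le m}\langle h,X_i\rangle^2\Big)
\]
satisfies $\Var Z\le mw$ and $\PP(Z>\E Z+2\sqrt{mwt})\le e^{-t}$ for all $t>0$.
\end{lemma}

\begin{proof}
By separability, $Z$ is measurable. It is bounded from above and square-integrable. Fix the sample and $\eta>0$, and let $h\in D$ attain the supremum up to $\eta$. Using the same $h$ for the modified sample gives $(Z-Z_i')_+\le\eta+\langle h,X_i'\rangle^2$. Since $h$ does not depend on $X_i'$, we get $V_+\le m(\eta+\sqrt w)^2$. Letting $\eta\to0$ gives $V_+\le mw$, and the two inequalities quoted above apply.
\end{proof}

\end{document}
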